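\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title[Controllability by the shape of the domain]{A direct proof of local controllability of the finite difference heat and wave equations by the shape of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short constructive proof of Touboul's theorem that the semi-discrete heat and wave equations on a fixed rectangular grid are locally exactly controllable, near a non-degenerate reference state, by moving one side of the rectangle. A finite recursion gives the trajectory and the quadratic formula gives the shape. One proof covers both equations, and non-degeneracy is needed at only one instant. We also revisit the accompanying continuous results. We recall the duality proof of approximate controllability for the linearized heat equation, when the reference flux is nonzero on an open part of the boundary. The statement for the continuous wave equation is false as printed. We prove a corrected version, for smooth domains, sufficiently regular targets, and a $C^2$ reference state whose normal derivative is positive on the whole boundary.
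\end{abstract}

\maketitle

\section*{Introduction}

Which temperatures or vibrations can be produced inside a region by moving only its wall? This question is the control counterpart of identifying a shape from interior measurements. Chenais and Zuazua \cite{CZ} studied it for the Dirichlet Laplacian and its finite difference approximation, and Touboul \cite{T} took it up for evolution equations. The data are:
\begin{itemize}
\item the operator $\partial_t^k-\Delta$, with $k=1$ (heat) or $k=2$ (waves), or its discretization in space;
\item a source term, initial data and a time $T>0$;
\item a reference domain, whose Dirichlet solution is called the \emph{reference state}.
\end{itemize}
We write $Ju=u$ if $k=1$ and $Ju=(u,\partial_tu)$ if $k=2$. \emph{Local exact controllability} means that small time-dependent deformations of the domain produce every value of $Ju(T)$ near that of the reference state. For the continuous equations, this value is prescribed only on a fixed subdomain.

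Our main subject is the theorem to which the longest argument of \cite{T} is devoted, stated there at the end of Section~2.1 for $k=1$ and of Section~2.2 for $k=2$. It asserts local exact controllability on a fixed rectangular grid with one moving side, provided that a discrete normal derivative of the reference state never vanishes on that side. The proof in \cite{T} establishes G\^ateaux and then Fr\'echet differentiability of the map from shapes to states. It then introduces an adjoint system, proves unique continuation for it, and applies a local surjectivity theorem. We know of no later proof. One could shorten the presentation by quoting Kalman's criterion and the linear test \cite{Co}, but the differentiability argument and the inverse function theorem would remain inside the quoted results.

We reverse the order of the unknowns: we first write down a trajectory that reaches the target, and then look for the shape that it fits. Once the trajectory is known, the position of each boundary node at each time is a root of one quadratic equation. Nothing is linearized, and there is no adjoint system, rank condition or inversion theorem. The only result used is existence and uniqueness for linear ordinary differential equations. The outcome, Theorem~\ref{thm:main}, contains both semi-discrete theorems of \cite{T}. It needs the non-degeneracy hypothesis at only one instant, and gives a formula for the control.

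The construction of the trajectory is borrowed from the flatness method of Fliess, L\'evine, Martin and Rouchon \cite{FLMR}. Solving a finite difference scheme sideways to obtain a boundary input appears in \cite{OS,UMK} and in \cite[\S2.1]{CN}. Cutting off the flat output of a free solution is the device of Martin, Rosier and Rouchon \cite{MRR}. Touboul uses the same column structure to propagate zeros of the adjoint state. Our contribution is to observe that the nonlinear shape control can be exchanged exactly for such a boundary input.

This proof is in Section~\ref{sec:discrete}, which can be read on its own. Section~\ref{sec:continuous} deals with the continuous results of \cite{T}. For the linearized heat equation we only condense the original duality argument. For the wave equation, Theorems~1.4 and~1.5 of \cite{T} cannot be proved as printed, and we give counterexamples.\footnote{All references are to the arXiv text of \cite{T}. We recall an erratum to the journal version, which we have not been able to consult, and we claim no priority for these objections.} Choosing the trajectory first does, however, prove a corrected nonlinear statement in the same time $T\ge2\diam\Omega_0$, where $\Omega_0$ is the reference domain. This is Theorem~\ref{thm:wave}; it requires more regularity, and a positive normal derivative on the whole boundary. Its linear step follows Russell \cite{R} and Littman \cite{L} in building controls from solutions on the whole space, and we claim no novelty for using plane waves to do so. That step needs nonnegative boundary values, a constraint studied in large time by Pighin and Zuazua \cite{PZ}.

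\section{Controllability of the continuous equations}\label{sec:continuous}

Let $\Omega_0\subset\R^n$ be a bounded connected open set with outer normal $\nu$, and let $\omega\Subset\Omega_0$ be a nonempty open set. A deformation $\f:[0,T]\times\R^n\to\R^n$ defines the domains $\Omega_\f(t)=(\mathrm{id}+\f(t))(\Omega_0)$ and the problem
\begin{equation}\label{eq:cont}
\partial_t^ky_\f-\Delta y_\f=f\ \text{ in }\Omega_\f(t),\qquad
y_\f=0\ \text{ on }\partial\Omega_\f(t),
\end{equation}
with fixed initial data. The reference state $y_0$ corresponds to $\f=0$.

\subsection{The linearized heat equation}

Let $k=1$, with zero initial data, $f\in L^2$ and $\partial\Omega_0$ of class $W^{2,\infty}$. Then $\partial_\nu y_0\in L^2((0,T)\times\partial\Omega_0)$. The linearized state $y'_\f$ of \cite{T} solves the homogeneous heat equation in $\Omega_0$, with zero initial data and boundary values $-(\f\cdot\nu)\partial_\nu y_0$. For $\f\in C_c^\infty((0,T)\times\R^n;\R^n)$, its final value is given by transposition:
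\begin{equation}\label{eq:transp}
\int_{\Omega_0}y'_\f(T)\,g=\int_0^T\!\!\int_{\partial\Omega_0}(\f\cdot\nu)\,\partial_\nu y_0\,\partial_\nu p
\qquad\text{for all }g\in L^2(\Omega_0).
\end{equation}
Here $p(t)=e^{(T-t)\Delta}g$, and $e^{t\Delta}$ is the Dirichlet heat semigroup.

The following is \cite[Theorem~1.3]{T}, with $\gamma$ taken in $\partial\Omega_0$. That paper prints $\partial\omega$, which cannot be intended: if $y_0$ vanishes near $\partial\Omega_0$, every $y'_\f$ is zero.

\begin{theorem}
Suppose that $\partial_\nu y_0\ne0$ almost everywhere on $I\times\gamma$, where $I\subset(0,T)$ and $\gamma\subset\partial\Omega_0$ are nonempty and relatively open. Then the functions $y'_\f(T)$ are dense in $L^2(\Omega_0)$, and hence their restrictions are dense in $L^2(\omega)$.
\end{theorem}

\begin{proof}
Let $g$ be orthogonal to all of them. By \eqref{eq:transp}, $\partial_\nu p=0$ on $I\times\gamma$. Take a ball $B$ centered on $\gamma$ with $B\cap\partial\Omega_0\subset\gamma$. Since $p$ and $\partial_\nu p$ both vanish on $I\times\gamma$, the extension of $p$ by zero solves $\partial_tp+\Delta p=0$ in distributions on $I\times(\Omega_0\cup B)$. Such solutions are smooth, and real analytic in $x$ (see \cite[\S2.3.3]{E}). This one vanishes on $B\setminus\overline{\Omega}_0$, so $p(t)=0$ for $t\in I$. The eigenfunction expansion of $p$ then gives $g=0$.
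\end{proof}

\subsection{The wave equation}

Let $k=2$ and $T\ge2\diam\Omega_0$. Theorem~1.5 of \cite{T} asserts that deformations which are small in $W^{2,\infty}$ at each time reach a whole $H^1_0(\omega)\times L^2(\omega)$ neighborhood of $Jy_0(T)|_\omega$. It is deduced from a linearized statement, Theorem~1.4, which assumes $\partial_\nu y_0\ge\e>0$ on some part $\gamma$ of $\partial\omega$.

\subsubsection{Obstructions}
Example (a) refutes both statements as printed. Examples (b) and (c) show that two natural repairs fail, for Lipschitz deformations with $\f(0)=0$ that move more slowly than the waves, that is, $\|\partial_t\f\|_\infty<1$.

\smallskip\noindent
(a) \emph{$\gamma\subset\partial\omega$.} Take $y_0(t,x)=\psi(x)$ and $f=-\Delta\psi$, where $\psi$ is smooth, is supported close to $\overline\omega$, and has normal derivative $1$ on $\partial\omega$. Then $\psi$ solves \eqref{eq:cont} for every small $\f$, and no other state is reached.

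\smallskip\noindent
(b) \emph{$\gamma$ an arbitrary open part of $\partial\Omega_0$.} Let $\Omega_0$ be a thin planar spiral of diameter at most $T/2$ and length much greater than $T$. Take $y_0$ stationary, with positive normal derivative on a boundary arc, and with $y_0$ and $f$ supported near one end. Put $\omega$ near the other end. By finite speed of propagation, $y_\f=0$ on $[0,T]\times\omega$ for every small $\f$.

\smallskip\noindent
(c) \emph{$\gamma=\partial\Omega_0$, with targets of finite energy.} Take $\Omega_0=(-1,1)$, $y_0=x^2-1$ and $f=-2$, and let $\|\partial_t\f\|_\infty=c<1$. The quantities $\partial_ty_\f\pm\partial_xy_\f$ are bounded initially and change at rate $-2$ along characteristics. At each of a bounded number of reflections they are multiplied by a factor of modulus at most $(1+c)/(1-c)$. Thus $\partial_ty_\f(T)$ is bounded, whereas every ball of $L^2(\omega)$ contains unbounded functions.

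\subsubsection{A corrected controllability result}
Assume now that $\Omega_0$ and $\omega$ have $C^\infty$ boundaries. Fix an integer $s>n/2+2$, and let $\|\cdot\|$ be the norm of $X=H^s(\omega)\times H^{s-1}(\omega)$. We shall add a free wave $z$ to $y_0$ and place the wall where the sum vanishes. The sign condition in the next lemma keeps this wall inside $\overline\Omega_0$, where $y_0$ is defined.

\begin{lemma}\label{lem:wave}
For every $\zeta\in X$ there is a solution $z\in C^2([0,T]\times\overline\Omega_0)$ of $\partial_t^2z=\Delta z$ such that
\[
z=0\text{ near }t=0,\qquad Jz(T)|_\omega=\zeta,\qquad
z\ge0\text{ on }[0,T]\times\partial\Omega_0,\qquad \|z\|_{C^2}\le C\|\zeta\|,
\]
with $C$ independent of $\zeta$.
\end{lemma}

\begin{proof}
Put $d=\diam\Omega_0$ and $d'=\max\{|x-x'|:x\in\overline\omega,\ x'\in\overline\Omega_0\}<d$. Since $T\ge2d$, we can choose $\tau$ and $\e>0$ with $d+\e<\tau<T-d'-\e$.

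Apply a bounded extension operator to $\zeta$ to get data supported in a fixed compact subset of $\Omega_0$. Let $w$ be the free Dirichlet wave in $\Omega_0$ with these data at time $T$. The wave group preserves the domains of the powers of the Dirichlet Laplacian, so $Jw\in C([0,T];H^s\times H^{s-1})$, and Sobolev embedding gives $\|w\|_{C^2}\le C\|\zeta\|$.

Extend $Jw(\tau)$ boundedly to a real pair $(p,q)\in H^s(\R^n)\times H^{s-1}(\R^n)$ supported in a fixed ball. By subtracting a bump supported outside $\overline\Omega_0$, arrange that $\int q=0$. Normalize the Fourier transform by $p(x)=\int\hat p(\xi)e^{ix\cdot\xi}d\xi$, and put $c=\hat p+i\hat q/|\xi|$. Then
\[
\int(1+|\xi|^2)\,|c(\xi)|\,d\xi\le C\|\zeta\|,
\]
by Cauchy--Schwarz for $|\xi|\ge1$ and by $|\hat q(\xi)|\le C|\xi|\,\|\zeta\|$ for $|\xi|\le1$. With $\theta=\xi/|\xi|$ and $\sigma=x\cdot\theta-t+\tau$, the wave $\re\int c(\xi)e^{i|\xi|\sigma}d\xi$ has Cauchy data $(p,q)$ at $t=\tau$.

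Let $P_\theta=\{x'\cdot\theta:x'\in\overline\Omega_0\}$. Mollify the indicator of its $3\e/4$-neighborhood with a fixed kernel, to obtain $\chi_\theta:\R\to[0,1]$ equal to $1$ within distance $\e/2$ of $P_\theta$ and to $0$ beyond distance $\e$. Set
\[
v(t,x)=\re\int\chi_\theta(\sigma)\,c(\xi)\,e^{i|\xi|\sigma}\,d\xi,\qquad
b(t,x)=\int\chi_\theta(\sigma)\,|c(\xi)|\,d\xi .
\]
Every smooth function of $\sigma$ solves the wave equation. Hence $v$ and $b$ are solutions, with $C^2$ norms at most $C\|\zeta\|$, and $|v|\le b$. Moreover:
\begin{itemize}
\item $v=b=0$ on $\overline\Omega_0$ near $t=0$, because $\tau>d+\e$;
\item $Jv(\tau)=Jw(\tau)$ on $\overline\Omega_0$, because $\chi_\theta=1$ near $P_\theta$;
\item $b=0$ on $\omega$ near $t=T$, because $T-\tau>d'+\e$.
\end{itemize}
Take $z=b+v$ for $t\le\tau$ and $z=b+w$ for $t\ge\tau$. The two pieces join in a $C^2$ way, since they solve the same equation and have the same Cauchy data at $\tau$. Both are nonnegative on $\partial\Omega_0$, where $w=0$.
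\end{proof}

\begin{theorem}\label{thm:wave}
Let $\Omega_0$, $\omega$ and $X$ be as above, and let $T\ge2\diam\Omega_0$. Suppose that $y_0\in C^2([0,T]\times\overline\Omega_0)$ and that $\partial_\nu y_0>0$ on $[0,T]\times\partial\Omega_0$. For every $\alpha>0$ there is $\delta>0$ with the following property. If $\zeta\in X$ and $\|\zeta\|<\delta$, there is a deformation $\f$ with $\f(0)=0$ and $\|\f\|_{C^2([0,T]\times\R^n)}<\alpha$ such that $\omega\Subset\Omega_\f(t)\subset\Omega_0$ for all $t$ and
\[
Jy_\f(T)|_\omega=Jy_0(T)|_\omega+\zeta .
\]
\end{theorem}

\begin{proof}
Let $y=y_0+z$, with $z$ from Lemma~\ref{lem:wave}. Use normal coordinates $x-r\nu(x)$, where $x\in\partial\Omega_0$ and $|r|\le r_0$. Choose $r_0,\kappa>0$ so small that this collar misses $\overline\omega$ and that $\partial_ry_0\le-2\kappa$ for $0\le r\le r_0$. For small $\zeta$ we have $\partial_ry\le-\kappa$ there, while $0\le y\le C\|\zeta\|$ at $r=0$. So $y$ has exactly one zero $r=\rho(t,x)$ in $[0,r_0]$. It satisfies $\rho\le C\|\zeta\|/\kappa$, and $\rho=0$ near $t=0$.

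Since this zero is simple, $\rho$ is $C^2$. The derivatives of $y_0$ in the tangential variables $(t,x)$ vanish at $r=0$. Hence those of $y$ of orders one and two, evaluated at $r=\rho$, tend to zero uniformly as $\|\zeta\|\to0$. Differentiating $y(t,x-\rho\nu)=0$ twice now shows that $\|\rho\|_{C^2}\to0$.

Fix $\eta\in C_c^\infty(-r_0,r_0)$ with $\eta(0)=1$. Put $\f(t,x-r\nu(x))=-\eta(r)\rho(t,x)\nu(x)$ in the collar, and $\f=0$ elsewhere. For small $\zeta$, the domain $\Omega_\f(t)$ is $\Omega_0$ with the layer $0<r\le\rho$ removed. The restriction of $y$ to it solves \eqref{eq:cont} and has the required initial and final values.

This is the only $C^2$ solution. Indeed, let $V=\partial_t\f\circ(\mathrm{id}+\f)^{-1}$. The field $\partial_t+V\cdot\nabla$ is tangent to the moving boundary and $|V|<1$, so the usual energy estimate holds with this field as multiplier.
\end{proof}

The hypotheses on $y_0$ hold, for example, for the stationary state with $f=-1$, by Hopf's lemma.

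\section{Control of the semi-discrete heat and wave equations}\label{sec:discrete}

We treat $k=1$ and $k=2$ together. The time $T>0$ is arbitrary.

\subsection{The perturbed problem}

Fix $h>0$, integers $M,N\ge2$, and the grid of points $(ih,jh)$ with $0\le i\le M$ and $0\le j\le N$. Let $E$ be the space of real functions $u=(u_{i,j})$ on the interior nodes, understood to be zero on the boundary. We write $u_i\in\R^{N-1}$ for the $i$-th column. The five-point operator is
\[
h^2(Au)_i=Ku_i-u_{i-1}-u_{i+1}\qquad(1\le i\le M-1),
\]
where $K$ is the tridiagonal matrix with $4$ on the diagonal and $-1$ beside it. The control moves the nodes of the side $i=0$ horizontally, so that node $(0,j)$ lies at distance $(1+\lambda_j)h$ from node $(1,j)$. The resulting operator is that of \cite{T}.

\begin{definition}
For $\lambda\in(-\frac12,\frac12)^{N-1}$, the operator $A(\lambda)$ is given by $(A(\lambda)u)_i=(Au)_i$ for $i\ge2$, and
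\[
h^2(A(\lambda)u)_{1,j}=\Big(2+\frac2{1+\lambda_j}\Big)u_{1,j}-\frac2{2+\lambda_j}\,u_{2,j}-u_{1,j-1}-u_{1,j+1}.
\]
A control $\lambda\in C^{k-1}([0,T];\R^{N-1})$ is \emph{admissible} if, for all $j$, we have $\|\lambda_j\|_\infty<\frac12$ and, when $k=2$, $\|\partial_t\lambda_j\|_\infty<1$.
\end{definition}

Subtracting the two operators gives
\begin{equation}\label{eq:diff}
h^2\big(Au-A(\lambda)u\big)_{1,j}=\frac{2\lambda_j}{1+\lambda_j}\,u_{1,j}-\frac{\lambda_j}{2+\lambda_j}\,u_{2,j}.
\end{equation}
Fix $F\in L^1(0,T;E)$ and $U^0\in E^k$. For each admissible control, the linear differential equation
\begin{equation}\label{eq:state}
\partial_t^ku+A(\lambda(t))u=F,\qquad Ju(0)=U^0
\end{equation}
has a unique solution $u^\lambda\in W^{k,1}(0,T;E)\subset C^{k-1}([0,T];E)$. We denote by $y$ the reference state, obtained for $\lambda=0$.

\begin{definition}
The reference state is \emph{non-degenerate at time $t$} if $4y_{1,j}(t)\ne y_{2,j}(t)$ for all $1\le j\le N-1$.
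\end{definition}

In \cite{T} this is assumed at every $t>0$.

\subsection{The discrete controllability result}

\begin{theorem}\label{thm:main}
Let $k\in\{1,2\}$, and suppose that $y$ is non-degenerate at some time in $[0,T]$. Then there are $\delta,C>0$ such that, for every $\zeta\in E^k$ with $|\zeta|<\delta$, some admissible control $\lambda$, compactly supported in $(0,T)$, satisfies
\[
Ju^\lambda(T)=Jy(T)+\zeta,\qquad \|\lambda\|_{C^{k-1}}\le C|\zeta|.
\]
\end{theorem}

\begin{proof}
By continuity, $y$ is non-degenerate throughout an interval $I=[t_1,t_2]$ with $0<t_1<t_2<T$. Fix a smooth function $\chi$ equal to $0$ for $t\le t_1$ and to $1$ for $t\ge t_2$.

\smallskip\noindent
\textbf{(i). The trajectory.}
Let $w$ be the solution of $\partial_t^kw+Aw=0$ with $Jw(T)=\zeta$. Define columns $z_M,\dots,z_0$, from right to left, by
\begin{equation}\label{eq:rec}
z_M=0,\qquad z_{M-1}=\chi w_{M-1},\qquad
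z_{i-1}=(h^2\partial_t^k+K)z_i-z_{i+1}\quad(i=M-1,\dots,1).
\end{equation}
They are smooth in $t$ and linear in $\zeta$, so $\|z_i\|_{C^1}\le C|\zeta|$. They all vanish for $t\le t_1$. The columns of $w$, including $w_0=w_M=0$, obey the same recursion, so $z_i=w_i$ for $t\ge t_2$. In particular, the extra column $z_0$ is supported in $I$.

Put $u=y+(z_1,\dots,z_{M-1})$. Then $Ju(0)=U^0$ and $Ju(T)=Jy(T)+\zeta$, and \eqref{eq:rec} says that
\begin{equation}\label{eq:defect}
h^2\big(\partial_t^ku+Au-F\big)=(z_0,0,\dots,0).
\end{equation}

\smallskip\noindent
\textbf{(ii). The shape.}
Fix $j$, and abbreviate $a=u_{1,j}(t)$, $b=u_{2,j}(t)$ and $v=z_{0,j}(t)$. By \eqref{eq:diff} and \eqref{eq:defect}, $u$ solves \eqref{eq:state} as soon as, for all $j$ and $t$,
\[
\frac{2a\lambda_j}{1+\lambda_j}-\frac{b\lambda_j}{2+\lambda_j}=v.
\]
With $\beta=4a-b-3v$, this is the equation $(2a-b-v)\lambda_j^2+\beta\lambda_j-2v=0$. Outside $I$ we have $v=0$, and we take $\lambda_j=0$. On $I$ we take the root
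\begin{equation}\label{eq:control}
\lambda_j=\frac{4v}{\beta+\sgn(\beta)\sqrt{\beta^2+8v(2a-b-v)}} .
\end{equation}
As $\zeta\to0$, we have $v\to0$ and $\beta\to4y_{1,j}-y_{2,j}$ in $C^{k-1}(I)$, and the latter limit has no zero on $I$. So for small $\zeta$ the denominator is well defined, and its reciprocal is bounded in $C^{k-1}(I)$. Since $v$ is smooth and supported in $I$, it follows that $\lambda_j\in C^{k-1}([0,T])$ and $\|\lambda_j\|_{C^{k-1}}\le C|\zeta|$. For small $\zeta$ this control is admissible, and $u^\lambda=u$ by uniqueness.
\end{proof}

\begin{remark}
The estimate places $\lambda$ in any prescribed neighborhood of $0$ once $\zeta$ is small, and $\lambda$ extends by zero to $\R^+$. Theorem~\ref{thm:main} therefore gives the final theorems of \cite[\S2.1]{T} and \cite[\S2.2]{T}, in the control classes used there.
\end{remark}

\begin{remark}
A comment following the first of these theorems suggests that the control can be taken independent of time. This is impossible when $M\ge3$. Constant controls have $N-1$ parameters and $u^\lambda(T)$ depends smoothly on them, so they reach a set of measure zero in $E$.
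\end{remark}

\section*{Conclusion}

On a fixed rectangular grid, and near a state that is non-degenerate at one instant, formulas \eqref{eq:rec} and \eqref{eq:control} solve the shape control problem for both the heat and the wave equation. The constants depend on the grid, and, like \cite{T}, we prove nothing about the limit $h\to0$. For the continuous wave equation, choosing the solution before the domain gives Theorem~\ref{thm:wave}. We have not determined the least regularity of targets for which that theorem holds, nor whether moving only a part of the boundary suffices under a geometric control condition.

\end{document}
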